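# Constant-Loss Rounding for the Two-Stage Stochastic Empty Container Repositioning Problem on Uncapacitated Planar and Doubling Networks

Claude

*Autonomous unpublished manuscript*

Learning algorithms for stochastic empty container repositioning (ECR) are usually analyzed as if containers were divisible. This is harmless for a deterministic network flow problem, but integrality is lost once several scenarios share a first-stage decision. This paper bounds the loss for a two-stage model with one container type, one recourse period, leasing, and uncapacitated moves priced by a symmetric distance. Net demands are integers, and they and the lease prices may be arbitrarily correlated. Suppose that the distance comes from a planar graph, as shortest sailing distances do. Given a list of scenarios, we prove that any fractional plan can be rounded in expected polynomial time so that the fleet size is kept exactly, every port keeps its expected stock, and the expected cost grows by at most an absolute constant factor. The same holds for graphs excluding a fixed minor and for doubling metrics, with a constant depending only on the minor or the doubling dimension. On these networks the continuous model therefore has a bounded integrality gap. Moreover, each fractional plan has a single lottery over integer plans that is good for every demand at once.

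## 1. Introduction

Trade imbalances force a liner operator to place empty containers before it knows where they will be needed. A poor placement is later repaired by costly moves or by leasing. The standard model of this decision is a two-stage stochastic program with network recourse.

*1.1. Motivation.* Zhou et al. [1] solve such a program with SPELL, which replaces the expected recourse cost by a separable piecewise linear function. Each approximate problem is then a network flow problem, with integer solutions when its data are integer. Their convergence analysis, however, is carried out over a convex set, so its target is the optimum with divisible containers.

That optimum can be fractional, and rounding it is delicate. Rounding up needs containers that the operator does not own. Rounding nearby ports independently can leave a region one container short, at a cost far above that of the whole fractional plan. We ask whether the continuous optimum nevertheless controls the cost of integer plans, uniformly in the number of ports, the fleet size, the prices, and the demand distribution.

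*1.2. Literature Review.* Two-stage ECR models are studied in [1–3]. Cheung and Powell [4] prove convergence of successive approximations to the continuous optimum. Powell et al. [5] learn separable approximations of integer problems and prove optimality when the objective is itself separable. Related metric inventory models with divisible stock are treated in [6, 7].

Several special cases of the integer problem are understood. If each scenario demands one unit, it is the $k$-median problem, whose relaxation has a constant gap in every metric [8, 9]. Fault-tolerant $k$-median [10] allows several units, all demanded at one point. If total demand always equals the fleet size, placing the fleet at one sampled demand is a 2-approximation, as Caragiannis et al. [11] show for robotaxis. When demands occur at many ports and leave part of the fleet unused, the problem contains chromatic $k$-median [12], for which the constant-factor algorithm in [13] takes time exponential in the fleet size. Epstein and Ma [16] round placements for reward maximization, which gives no multiplicative bound on cost.

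The general tool for rounding a plan while controlling its cost is to embed the metric in a random tree [14] and round there [15]. This loses a factor of order $\log n$ for $n$ ports, and such embeddings cannot do better even on planar grids. We know of no published constant bound on the integrality gap for general demands, even in the Euclidean plane.

We borrow dependent rounding [17], partitions with a random radius [18], sparse covers [19–21], and Whitney decompositions [22]. Passing through an intermediate fractional lattice goes back to [8].

*1.3. Contribution.* All results concern the uncapacitated metric model of Section 2, on planar, minor-free, or doubling networks. First, we give an unbiased rounding with constant loss that uses no extra containers (Theorem 1). Second, we deduce a constant integrality gap in the presence of first-stage costs, storage limits, and holding costs no larger than the lease prices (Corollary 1). Third, we show that the lottery can be chosen independently of the demand distribution, although this last result is one of existence only (Corollary 2).

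Section 2 gives the model, Section 3 the algorithm, and Section 4 its consequences and limits. Section 5 concludes. The appendix proves Theorem 1.

## 2. Problem Formulation

Let $P$ be a set of $n$ ports with a metric $d$, and let $B(v,t)$ be the closed ball of radius $t$ about $v$. We write $y(S)=\sum_{v\in S}y(v)$. "Lipschitz" always means 1-Lipschitz.

**Assumption 1.** For every $r>0$, one can compute in expected polynomial time a family of sets of diameter at most $\kappa r$ such that every ball of radius $r$ lies in one of them and every port lies in at most $m$ of them. We put $\beta=\lceil 4m(\kappa+1)\rceil$.

The assumption passes to subsets of a metric space. It holds in the following cases.

- Given a weighted planar graph, it holds with $(\kappa,m)=(32,18)$ [20; see 21, Table 1]. Shortest sailing routes on the globe form such a graph once their crossings are made vertices.
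- For weighted $K_t$-minor-free graphs, it holds with $\kappa=O(t)$ and $m=O(t^2)$ [21, Theorem 1].
- For doubling metrics, the balls of radius $2r$ about an $r$-net give $\kappa=4$, with $m$ depending only on the dimension.

*2.1. Deterministic ECR Model.* Let $x\in\mathbb R^P$ be the stock, $b\in\mathbb Z^P$ the demand minus the supply, and $w\in\mathbb R_+^P$ the lease prices. The operator chooses moves $\varphi$, leased quantities $s$, and leftovers $\ell$:

$$Q(x;b,w)=\min\Big\{\sum_{u,v}d(u,v)\varphi(u,v)+\langle w,s\rangle:\ x+s-\ell-b=\operatorname{div}\varphi,\ \ \varphi,s,\ell\ge0\Big\}.\tag{1}$$

Here $\operatorname{div}\varphi$ is outflow minus inflow. Replacing $w(v)$ by $\min_u\{w(u)+d(u,v)\}$ does not change $Q$, so we take $w$ to be Lipschitz. By duality,

$$Q(x;b,w)=\max\{\langle f,b-x\rangle:\ f\text{ Lipschitz},\ 0\le f\le w\}.\tag{2}$$

*2.2. Two-Stage Stochastic ECR Model.* There are finitely many scenarios $\omega$, with probabilities $p_\omega>0$ and data $(b_\omega,w_\omega)$. Write $Q_\omega(x)=Q(x;b_\omega,w_\omega)$. Given holding costs $0\le\eta_\omega\le w_\omega$, let $Q^\eta_\omega$ be the value of (1) with $\langle\eta_\omega,\ell\rangle$ added to the objective.

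The operator starts with an integer stock $x^0$ of $K$ containers. Let $M(x)$ be the least cost, under $d$, of moving $x^0$ to $x$. The problem is

$$\min\ F(x)=\gamma M(x)+\sum_\omega p_\omega Q^\eta_\omega(x)\quad\text{s.t. } x(P)=K,\ \ 0\le x\le\bar x,\ \ x\in\mathbb Z^P.\tag{3}$$

The storage limits $\bar x$ are integers, and $\gamma\ge0$ is the price of an early move relative to a late one. Small $\gamma$ is the case of interest. Dropping integrality gives the *continuous model*. Unlike the model in [1], this one has no vessel capacities or transit times, and it has a single recourse period and container type.

## 3. Solving Methodology

A scenario is sensitive to rounding where it has almost no leftover stock. In such a region, its recourse solution carries $x$ almost onto an integer vector, at a cost that the fractional plan already pays. We let each region borrow this integer structure from one sampled scenario, and we round all regions together in one circulation.

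Rescale costs so that all positive distances and lease prices are at least 2. Let $L\ge1$ be the least integer such that $2^L$ exceeds every lease price.

**Proposition 1.** *For each $j$ one can draw a partition $\Pi_j$ of $P$ into classes of diameter at most $2^j$ such that every ball $B(v,t)$*

*(a) is split with probability at most $\beta t/2^j$;*

*(b) always meets at most $\beta$ classes if $t\le2^j/\beta$.*

*Proof.* Use Assumption 1 with $r=2^j/(\kappa+1)$, and assign each port to one set containing its ball of radius $r$. This gives disjoint sets $C_1,C_2,\dots$ of diameter at most $\kappa r$. If $d(v,C_i)\le r$, then $v$ belongs to the corresponding set of the cover, so this holds for at most $m$ indices.

Draw $\tau$ uniformly from $[0,r/2]$, and put each port $u$ in the first class $i$ with $d(u,C_i)\le\tau$. Classes have diameter at most $(\kappa+1)r$. For $t\le r/2$, the ball $B(v,t)$ meets only the at most $m$ classes above. It is split only if $\tau$ is within $t$ of one of their distances $d(v,C_i)$, which has probability at most $4mt/r$. For $t>r/2$, the bound in (a) exceeds one. ∎

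Draw $\Pi_0,\dots,\Pi_L$ independently. The *cells* of level $k$ are the classes of the common refinement of $\Pi_k,\dots,\Pi_L$. They form a forest, in which cells of different levels are distinct nodes. A cell $S$ of level $k$ has size $r_S=2^k$ and parent $S^+$. Cells of level 0 are single ports. By (a),

$$\Pr(u,v\text{ lie in different cells of level }k)\le2\beta\,d(u,v)/2^k.\tag{4}$$

The procedure $\mathrm{ROUND}(x,\theta,h)$ has a threshold $\theta>0$ and a lattice step $h$, where $1/h$ is an integer.

**Step 1 (depth).** For each scenario compute a basic optimal solution $(\varphi_\omega,s_\omega,\ell_\omega)$ of (1) at $x$. Define the Lipschitz function

$$\rho_\omega(v)=\min\big\{w_\omega(v),\ \inf\{t\ge0:\ell_\omega(B(v,t))\ge\theta\}\big\}.\tag{5}$$

**Step 2 (basins).** Draw the cells. Call $S$ *tight* for $\omega$ if $\rho_\omega\ge2r_S$ throughout $S$. Children of tight cells are tight, and no cell of level $L$ is tight. A tight cell whose parent is not tight is a *basin* of $\omega$. Let $W(S)$ be the total probability of the scenarios for which $S$ is tight, and $\pi(S)=W(S)-W(S^+)$ that of those for which it is a basin.

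**Step 3 (references).** Mark each cell with $W(S)>0$ independently, with probability $1-W(S^+)^2/W(S)^2$. For a marked cell, draw a *reference* scenario $\sigma(S)$ from $p$, conditioned on $S$ being a basin. An unmarked cell with $W(S)>0$ inherits the reference of its lowest marked ancestor. That ancestor exists, since the highest ancestor with $W>0$ is always marked. Note that $S$ is tight for $\sigma(S)$.

**Step 4 (circulation).** Build the following circulation, in which negative values are allowed.

- A source feeds the forest of cells, and the arc into $S$ carries $x(S)$.
- From the cell $\{v\}$ of level 0, a path carrying $x(v)$ leads to a sink. We call it the *line* of $v$. One arc returns $x(P)$ from the sink to the source.
- Take the marked cells $U$ in an order that puts descendants first. Let $\varphi^U$ be the part of $\varphi_{\sigma(U)}$ with both ends in $U$. On the line of each $v\in U$, after all earlier nodes, insert consecutive nodes $v^1_U,v^2_U$. The arc between them carries $y^U(v)=x(v)-\operatorname{div}\varphi^U(v)$. Add *transfer arcs* $u^1_U\to v^1_U$ and $v^2_U\to u^2_U$, each carrying $\varphi^U(u,v)$.

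Thus each marked cell performs the moves of its reference and then undoes them.

**Step 5 (rounding).** Round the circulation as in Proposition 2. Return the values $x'(v)$ on the first arcs of the lines.

**Proposition 2.** *A circulation can be randomly rounded in polynomial time to a circulation in which each arc value $\psi$ becomes $\psi'\in\{h\lfloor\psi/h\rfloor,h\lceil\psi/h\rceil\}$ with $\mathbb E\psi'=\psi$. For every integer $t$,*

$$\mathbb E(t-\psi')^+=(t-\psi)^+,\qquad \mathbb E|t-\psi'|=|t-\psi|.\tag{6}$$

*Proof.* This is the argument of [17]. By conservation, the arcs whose values are not multiples of $h$, if there are any, contain an undirected cycle. Push flow around it until another arc reaches a multiple of $h$, choosing the direction so that the mean change is zero. Repeat. The functions in (6) are affine between consecutive multiples of $h$. ∎

With $q=36\beta^3$, the algorithm makes two passes with independent randomness:

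$$x'=\mathrm{ROUND}(x,\tfrac12,\tfrac1q),\qquad X=\mathrm{ROUND}(x',\tfrac1q,1).\tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, and let $x\in\mathbb R_+^P$ have an integer total. For any finite list of scenarios with integer net demands, (7) returns an integer vector $X$ with*

$$X(P)=x(P),\qquad\lfloor x\rfloor\le X\le\lceil x\rceil,\qquad\mathbb EX=x,$$

$$\mathbb E\sum_\omega p_\omega Q_\omega(X)\le C\sum_\omega p_\omega Q_\omega(x),\qquad C=O(\beta^9).$$

*For rational data, the expected running time is polynomial in the input length.*

*Differences from Tree Rounding.* Tree rounding uses only the forest in Step 4. By (4), its analysis charges a recourse move a multiple of its length at every level, which is the source of the logarithm. The transfer arcs let us charge each move with bounded total weight over all levels. The first pass removes leftovers smaller than $1/q$. The second pass needs this, because it counts the ports that hold leftovers.

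## 4. Performance Analysis

Assumption 1 is in force throughout this section.

*4.1. Integrality Gap.*

**Corollary 1.** *For every feasible $x$ of the continuous model, one can compute in expected polynomial time a feasible $X$ of (3) with $\mathbb EF(X)\le(2C+1)F(x)$. In particular, the integrality gap of (3) is at most $2C+1$.*

*Proof.* When $x(P)=K$, we have $M(x)=Q(x;x^0,w)$ with $w$ equal to the diameter of $P$. The first stage is thus one more scenario, of weight $\gamma$ and without holding cost. Theorem 1 applies after normalizing the weights.

Like $w$, the function $\eta$ may be replaced by its largest Lipschitz minorant, and $\eta\le w$ still holds. Every solution of the constraints in (1) satisfies

$$\langle\eta,\ell\rangle=\langle\eta,x-b\rangle+\langle\eta,s\rangle-\langle\eta,\operatorname{div}\varphi\rangle.$$

Applied at $X$, this gives $Q^\eta(X)\le\langle\eta,X-b\rangle+2Q(X)$. Applied at $x$, it gives $\langle\eta,x-b\rangle\le Q^\eta(x)$. Now use $\mathbb EX=x$, Theorem 1, and $Q\le Q^\eta$. ∎

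The corollary accepts any fractional plan, whether it comes from a linear program or from a learning algorithm.

*4.2. Performance under Unknown Distributions.* Suppose that scenarios can only be sampled, and that $Q^\eta_\omega\le\Lambda$ on all feasible integer plans. There are at most $(K+1)^n$ such plans. By Hoeffding's inequality, $\lceil\Lambda^2(n\ln(K+1)+\ln(2/\alpha))/(2\varepsilon^2)\rceil$ samples estimate all their costs within $\varepsilon$, with probability at least $1-\alpha$. On that event, solving and rounding the sampled continuous model gives expected true cost at most $(2C+1)\mathrm{OPT}+(2C+2)\varepsilon$, where OPT is the integer optimum.

In principle, the rounding needs no information about demand at all.

**Corollary 2.** *Every $x\in\mathbb R_+^P$ with an integer total is the mean of a random integer vector $X$, with the same total and $\lfloor x\rfloor\le X\le\lceil x\rceil$, such that*

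$$\mathbb EQ(X;b,w)\le C\,Q(x;b,w)\qquad\text{for all }b\in\mathbb Z^P,\ w\in\mathbb R_+^P.$$

*Proof.* The laws with mean $x$ on these finitely many integer vectors form a compact convex set, and each $(b,w)$ imposes a linear inequality on it. By Theorem 1, any convex combination of finitely many of these inequalities can be satisfied. By the minimax theorem, any finitely many can be satisfied together. Compactness finishes the proof. ∎

We do not know how to sample this lottery in polynomial time.

*4.3. Limits.* Some loss is unavoidable, as the usual $k$-median example shows. Take a star with $K+1$ leaves and unit edges, with $\gamma=0$, $\eta=0$, and $w=2$. One unit is demanded at a uniformly random leaf. Placing $1/K$ at the hub and $1-1/K$ at each leaf costs $1/K$, while every integer plan costs at least $2/(K+1)$.

No bound is possible if scenarios may close links. Take one port for each vertex and each edge of a graph $(V,E)$, with all distances 1, $\gamma=0$, $\eta=0$, and a common lease price $w$. For a uniformly random edge $e$, one unit is demanded at port $e$, and only the links from its two endpoints are open. The integer optimum is at most 1 if the graph has a vertex cover of size $K$, and at least $w/|E|$ otherwise. For the complete graph on four vertices and $K=2$, placing $1/2$ at each vertex costs 1, so the gap is unbounded as $w$ grows.

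## 5. Conclusion

For two-stage uncapacitated repositioning on planar, minor-free, or doubling networks, treating containers as divisible changes the optimal cost by at most a constant factor. The constant proved here is very large, and we have not tested the algorithm numerically. Two questions are left open: whether the same rounding guarantee holds in every metric, and whether multistage policies can be rounded with a loss independent of both the horizon and the size of the instance.

## Appendix

### A. Proof of the Rounding Theorem

The claims about the total, the bounds, and the mean of $X$ follow from Proposition 2. There are at most $n(L+1)$ cells, so the running time is polynomial. It remains to bound the cost. We prove five lemmas about one call of ROUND, with input $x$ and output $x'$, and then treat the two passes.

Put $c_\omega=Q_\omega(x)$, $\bar c=\sum_\omega p_\omega c_\omega$, and

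$$\delta_\omega=x-\ell_\omega-x'.$$

Every $f$ allowed in (2) satisfies $\langle f,b_\omega-x\rangle\le c_\omega-\langle f,\ell_\omega\rangle$. Hence

$$Q_\omega(x')\le c_\omega+\max_f\langle f,\delta_\omega\rangle.\tag{A.1}$$

For a cell $S$, let $N_S(y)$ be the maximum of $\sum_{v\in S}g(v)y(v)$ over Lipschitz $g:S\to[0,r_S]$. Define $N^\pm_S(y)$ in the same way with range $[-r_S,r_S]$. Both are subadditive, and $0\le N_S\le N_S^\pm$.

Let $\partial_\omega(S)$ be $s_\omega(S)$ plus the total flow of $\varphi_\omega$ on arcs with exactly one end in $S$. The *local cost* of $S$ is

$$e_\omega(S)=\sum_{u,v\in S}d(u,v)\varphi_\omega(u,v)+r_S\,\partial_\omega(S).$$

The vector $z_\omega=x-\ell_\omega-b_\omega=\operatorname{div}\varphi_\omega-s_\omega$ satisfies

$$N_S^\pm(z_\omega)\le e_\omega(S),\qquad|z_\omega(S)|\le\partial_\omega(S).\tag{A.2}$$

Write $\mathbb E_5$ for expectation over Step 5 alone. Since $x'(S)$ is the rounded value of one arc, (6) gives $\mathbb E_5[(b_\omega-x')(S)]^+=[(b_\omega-x)(S)]^+\le[-z_\omega(S)]^+$. Also $\delta_\omega=z_\omega+b_\omega-x'$. Thus every cell satisfies

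$$\delta_\omega(S)\le h-\ell_\omega(S),\qquad\mathbb E_5\,\delta_\omega(S)^+\le\partial_\omega(S).\tag{A.3}$$

Finally, since depth is Lipschitz, every $u\in S$ satisfies

$$\rho_\omega(u)<3r_S\ \text{ if $S$ is not tight},\qquad2r_S\le\rho_\omega(u)<6r_S\ \text{ if $S$ is a basin}.\tag{A.4}$$

**Lemma 1.** *Fix $\omega$, and let $\lambda(S)\ge0$ be weights that may depend on the partitions. Suppose there are deterministic numbers $a_k(u)\ge0$ such that the level-$k$ cell containing $u$ has weight at most $a_k(u)$. Suppose also that $\sum_ka_k(u)\le\Gamma$, and that $a_k(u)=0$ when $2^k>w_\omega(u)$. Then*

$$\mathbb E\sum_S\lambda(S)e_\omega(S)\le5\beta\Gamma c_\omega.$$

*Proof.* A unit moved from $u$ to $v$ contributes at most $\Gamma d(u,v)$ through cells containing both ends. By (4), it contributes at most $2\beta\Gamma d(u,v)$ in expectation through cells containing only $u$, and likewise for $v$. A unit leased at $u$ contributes at most $\sum_ka_k(u)2^k\le\Gamma w_\omega(u)$. ∎

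By (A.4), the basin containing $u$ has one of at most two deterministic levels. Therefore

$$\mathbb E\sum_{S\text{ basin of }\omega}e_\omega(S)\le10\beta c_\omega.\tag{A.5}$$

For a cell with $W(S)>0$, define

$$D(S)=e_{\sigma(S)}(S)+\sum_Ue_{\sigma(U)}(U),$$

where $U$ ranges over the marked proper descendants of $S$.

**Lemma 2.** $\mathbb E\sum_S\pi(S)D(S)\le80\beta\bar c$.

*Proof.* Condition on the partitions. A basin $U$ of scenario $\xi$ is marked with reference $\xi$ with probability

$$\frac{W(U)^2-W(U^+)^2}{W(U)^2}\cdot\frac{p_\xi}{\pi(U)}\le\frac{2p_\xi}{W(U)}.$$

The values of $\pi$ over the ancestors of $U$ sum to at most $W(U)$. By (A.5), the second term of $D$ therefore contributes at most $20\beta\bar c$ in expectation.

For the first term, let $S$ be tight for $\xi$, and let $U$ be the basin of $\xi$ at or above $S$. The probability that no cell from $S$ up to, but excluding, $U$ is marked telescopes to $W(U)^2/W(S)^2$. Hence $\pi(S)\Pr(\sigma(S)=\xi)\le p_\xi\lambda(S)$, where

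$$\lambda(S)=2\pi(S)W(U)/W(S)^2\le2.$$

Put $\lambda(S)=0$ if $S$ is not tight for $\xi$. We verify the hypothesis of Lemma 1.

Fix $u$, and write $\rho=\rho_\xi(u)$ and $\Phi(t)=\sum_{\omega:\rho_\omega(u)\ge t}p_\omega$. A cell $S\ni u$ of size $r$ satisfies $\Phi(3r)\le W(S)\le\Phi(2r)$, and it has weight zero if $r>\rho/2$. At most four sizes lie in $(\rho/18,\rho/2]$, and they contribute at most 8. Since $r_U>\rho/6$, we have $W(U)\le\Phi(\rho/3)$. So for $r\le\rho/18$,

$$\lambda(S)\le2\Phi(\rho/3)\Big(\frac1{W(S^+)}-\frac1{W(S)}\Big)\le2\Phi(\rho/3)\Big(\frac1{\Phi(6r)}-\frac1{\Phi(2r)}\Big).$$

The function $1/\Phi$ is nondecreasing. The intervals $[2r,6r]$ lie in $(0,\rho/3]$ and are disjoint for levels of equal parity. These deterministic bounds therefore sum to at most 4. Lemma 1 with $\Gamma=12$ bounds the first term by $60\beta\bar c$. ∎

**Lemma 3.** *Let $W(S)>0$ and $\sigma=\sigma(S)$. Then $\mathbb E_5N_S(b_\sigma-x')\le2D(S)$. If $\ell_\sigma(S)=0$, the same bound holds for $N^\pm_S$.*

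*Proof.* Let $U$ be the lowest marked cell at or above $S$, and let $y'$ be the rounded value of $y=y^U$. On $S$, the vector $x'-y'$ is the net outflow through the transfer arcs that precede $y'$ on the lines. These are the arcs $u_U^1\to v_U^1$ and the two families of transfer arcs of each marked proper descendant of $S$.

Test against a function $g$ allowed in $N_S^\pm$. A unit on an arc inside $S$ contributes at most its length, and a unit on an arc with one end in $S$ contributes at most $r_S$. Rounded transfer values are nonnegative and unbiased, so

$$\mathbb E_5N_S^\pm(y'-x')\le2D(S)-e_\sigma(S).$$

Next, $y-b_\sigma=\ell_\sigma-s_\sigma+\operatorname{div}(\varphi_\sigma-\varphi^U)$, and an arc of $\varphi_\sigma-\varphi^U$ has at most one end in $S$. By (6),

$$\mathbb E_5N_S(b_\sigma-y')\le r_S\sum_{v\in S}(b_\sigma(v)-y(v))^+\le r_S\partial_\sigma(S)\le e_\sigma(S).$$

If $\ell_\sigma(S)=0$, this holds for $N_S^\pm$ with absolute values in place of positive parts. Add the two bounds. ∎

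The next lemma transfers the guarantee from a reference to another scenario. Its bound contains no charge for leftover stock, which matters because the fractional plan pays nothing for it.

**Lemma 4.** *If $\ell_\sigma(S)\le1/2$, then $N_S(b_\omega-b_\sigma)\le2e_\omega(S)+2e_\sigma(S)$.*

*Proof.* Put $b=b_\omega-b_\sigma$. Among the maximizers defining $N_S(b)$, choose $g$ with the least sum. Let $t_1<\dots<t_J$ be its positive values, and put $t_0=0$.

Subtracting $t_i-t_{i-1}$ on the set $\{g\ge t_i\}$ gives an admissible function with a smaller sum. Hence $b(\{g\ge t_i\})>0$, and by integrality it is at least 1. It follows that

$$N_S(b)=\sum_i(t_i-t_{i-1})\,b(\{g\ge t_i\})\ge\max g.$$

Since $b=z_\sigma-z_\omega+\ell_\sigma-\ell_\omega$, inequality (A.2) gives $N_S(b)\le e_\sigma(S)+e_\omega(S)+\frac12\max g$. The last term is at most $\frac12N_S(b)$. ∎

The last lemma shows that errors outside the basins are absorbed by leftovers, provided that the lattice is fine relative to the threshold.

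**Lemma 5.** *Fix $\omega$, and define depth and basins with any threshold $\theta\ge18\beta^3h$, not necessarily the one used by ROUND. Then*

$$\mathbb EQ_\omega(x')\le O(\beta^2)\,c_\omega+19\,\mathbb E\sum_{S\text{ basin of }\omega}N_S(\delta_\omega).$$

*Proof.* We omit the index $\omega$. Call a port $v$ *clear* at level $k$ if $4\beta\rho(v)\le2^k$ and at most one of $\Pi_k,\dots,\Pi_L$ splits $B(v,2\rho(v))$. By Proposition 1(b), that ball then meets at most $\beta$ cells of level $k$ and, if $k\ge1$, at most $\beta^2$ cells of level $k-1$. Call a cell $U$ *exceptional* if it is not tight, $r_U\le\min_Uw$, and none of its ports is clear at its level.

*(i) Exceptional cells are cheap.* We claim that

$$\mathbb E\sum_{U\text{ exceptional}}r_U\delta(U)^+\le\mathbb E\sum_{U\text{ exceptional}}r_U\partial(U)=O(\beta^2)c.\tag{A.6}$$

The inequality is (A.3). In the second sum, a unit leased at $u$ contributes at most $2w(u)$.

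Now consider a unit moved between $u$ and $v$, and the exceptional cells that contain $u$ but not $v$. Ports of depth zero are always clear, so assume $\rho(u)>0$. By (A.4), only levels with $2^k>\rho(u)/3$ occur. There are $O(\beta)$ such levels with $2^k<4\beta\rho(u)$, and by (4) each contributes at most $2\beta d(u,v)$.

At a higher level $k$, two of the partitions split $B(u,2\rho(u))$. Thus there are distinct $j,j'\ge k$ such that $\Pi_j$ separates $u$ from $v$ and $\Pi_{j'}$ splits the ball. By independence, these levels contribute at most

$$\sum_{2^k\ge4\beta\rho(u)}2^k\cdot\frac{2\beta d(u,v)}{2^k}\cdot\frac{4\beta\rho(u)}{2^k}\le4\beta d(u,v).$$

This proves (A.6).

*(ii) Decomposing a dual function.* Fix all random choices and a function $f$ allowed in (2). Write $f_U=\min_Uf$. Call $U$ *high* if $f_U\ge8r_U$. Children of high cells are high, and no cell of level $L$ is high.

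The *terminal* cells are the basins and the non-tight cells of level 0. They partition $P$. A *root* is a high or terminal cell with no high or terminal proper ancestor. The roots also partition $P$. Let $\mathcal U$ consist of the cells on the paths from terminal cells to their roots. Every non-terminal member of $\mathcal U$ is high and not tight.

Put $\alpha_U=f_U$ for a root, and $\alpha_U=f_U-f_{U^+}$ for the other members of $\mathcal U$. The parent of a root is not high, so $0\le\alpha_U\le18r_U$ in both cases. Telescoping gives

$$\langle f,\delta\rangle=\sum_{U\in\mathcal U}\alpha_U\delta(U)+\sum_{S\text{ basin}}\sum_{v\in S}(f(v)-f_S)\delta(v).$$

The last sum is at most $\sum_SN_S(\delta)$. Call $U$ *rich* if $\ell(U)\ge\theta/\beta^2$. By (A.3), a rich cell contributes at most $-\alpha_U\ell(U)/2$. The other members of $\mathcal U$ are of four kinds.

- A basin contributes at most $18N_U(\delta)$.
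- A non-tight cell $\{v\}$ of level 0 has $\rho(v)=0$, since positive depths are at least 2. As it is not rich, $w(v)=0$, and so $\alpha_U=0$.
- An exceptional non-terminal cell contributes at most $18r_U\delta(U)^+$.
- Every remaining cell is called *ordinary*. It contributes at most $18r_Uh$.

*(iii) Rich roots pay for ordinary cells.* Let $U$ be ordinary, of size $r=2^k$. It is high and $k\ge1$, so $w\ge f\ge8r$ on $U$. As $U$ is not exceptional, it has a clear port $v_U$. Then $\rho(v_U)\le r/4<w(v_U)$, so the ball $B(v_U,\rho(v_U))$ holds leftover at least $\theta$. Some cell $U'$ of level $k-1$ therefore meets this ball in a set $B_U$ with $\ell(B_U)\ge\theta/\beta^2$.

On $U'$ we have $f\ge8r-r/4-r/2\ge4r$. So $U'$ is high and lies at or below a root $R$, which is rich. This root is high. Otherwise it would be a basin of size at least $r$, whereas the depth on $B_U$ is at most $2\rho(v_U)\le r/2$. Hence $f_R\ge4r$.

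A port belongs to $B_U$ for at most $\beta$ ordinary cells $U$ of a given level. Indeed, choose among them the one with the largest $\rho(v_U)$. Its ball $B(v_U,2\rho(v_U))$ contains the chosen ports of all the others, and it meets at most $\beta$ cells of that level. Summing over the sizes $r\le f_R/4$, we obtain

$$18h\sum_{U\text{ ordinary}}r_U\le\frac{18h\beta^2}{\theta}\sum_{U\text{ ordinary}}r_U\ell(B_U)\le\frac{9h\beta^3}{\theta}\sum_{R\text{ rich root}}f_R\ell(R).$$

Since $9h\beta^3/\theta\le1/2$, the negative contributions of the rich roots cancel this amount. Thus, for every $f$,

$$\langle f,\delta\rangle\le19\sum_{S\text{ basin}}N_S(\delta)+18\sum_{U\text{ exceptional}}r_U\delta(U)^+.$$

The right side does not depend on $f$. Apply (A.1) and (A.6). ∎

We now bound the loss in each pass of (7). In each case, $x$ and $x'$ denote the input and output of that pass.

**Case 1. The first pass: $\theta=1/2$ and $h=1/q$.**

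Here $\theta=18\beta^3h$, so Lemma 5 applies to the basins used by the algorithm. Let $S$ be a basin of $\omega$, with reference $\sigma$. Since $S$ is tight for $\sigma$, we have $\ell_\sigma(S)<1/2$. Write

$$\delta_\omega=z_\omega+(b_\omega-b_\sigma)+(b_\sigma-x').$$

By (A.2) and Lemmas 3 and 4, $\mathbb E_5N_S(\delta_\omega)\le3e_\omega(S)+4D(S)$. When we sum over basins and average over $\omega$, the term $D(S)$ receives weight $\pi(S)$. Then (A.5) and Lemmas 2 and 5 give

$$\mathbb E\sum_\omega p_\omega Q_\omega(x')=O(\beta^2)\,\bar c.\tag{A.7}$$

**Case 2. The second pass: $\theta=1/q$ and $h=1$.**

The entries of $x$ are now multiples of $1/q$. By total unimodularity, so are those of $\ell_\omega$. Fix $\omega$ and let $A$ be the support of $\ell_\omega$. The depth used by the algorithm is $\min\{w_\omega(v),d(v,A)\}$. Call its basins *small*.

A small basin $T$ holds no leftover of $\omega$ or of $\sigma=\sigma(T)$. On $T$ we thus have $\delta_\omega=z_\sigma+b_\sigma-x'$. By (A.2) and Lemma 3,

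$$\mathbb E_5N_T^\pm(\delta_\omega)\le3D(T).\tag{A.8}$$

To apply Lemma 5, let $\rho$ be the depth with the larger threshold $q/2=18\beta^3$. Call its basins *large*. Every small basin lies at or below a large one.

Fix a large basin $S$. For each cell $V$ at or below $S$, put

$$A_V=\{a\in A:d(a,V)<2r_V\}.$$

These sets shrink as we descend. Since $w_\omega\ge2r_S$ on $S$, the cell $V$ is tight for the algorithm's depth exactly when $A_V$ is empty. Let $\mathcal V_S$ consist of $S$ and its descendants with $\emptyset\ne A_V\ne A_{V^+}$. We claim that

$$N_S(\delta_\omega)\le9\sum_{V\in\mathcal V_S}r_V\delta_\omega(V)^++6\sum_TN_T^\pm(\delta_\omega),\tag{A.9}$$

where $T$ ranges over the small basins at or below $S$.

If $A_S$ is empty, then $S$ is a small basin and the claim is immediate. Otherwise, take $g$ allowed in $N_S$ and extend it to a Lipschitz function $P\to[0,r_S]$. When $A_V\ne\emptyset$, put $t_V=\min_{A_V}g$. Then $|g-t_V|\le3r_V$ on $V$. Below $S$ we have $0\le t_V-t_{V^+}\le9r_V$, and this difference vanishes unless $V\in\mathcal V_S$. If $V=\{v\}$ has level 0 and $A_V\ne\emptyset$, then $A_V=\{v\}$ and $t_V=g(v)$. Hence, on $S$,

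$$g=t_S\mathbf 1_S+\sum_{V\in\mathcal V_S\setminus\{S\}}(t_V-t_{V^+})\mathbf 1_V+\sum_T(g-t_{T^+})\mathbf 1_T.$$

Since $0\le t_S\le r_S$ and $|g-t_{T^+}|\le6r_T$ on $T$, this proves (A.9).

We next count the levels at which a port $u$ can lie in a member $V$ of some $\mathcal V_S$. If $V=S$, then $2r_V\le\rho(u)<6r_V$ by (A.4), which allows two levels. Otherwise, a port $a\in A_{V^+}\setminus A_V$ satisfies

$$2r_V\le d(u,a)<6r_V.$$

If $d(u,a)\ge\rho(u)$, then again $2r_V\le\rho(u)<6r_V$, because $V$ lies below a large basin. The ports $a\in A$ with $d(u,a)<\rho(u)$ hold less than $q/2$ in total and at least $1/q$ each. There are thus fewer than $q^2/2$ of them, and each allows two levels.

So the level of $V$ lies in a deterministic set of at most $q^2+2$ values, and $r_V\le w_\omega(u)$. By (A.3) and Lemma 1,

$$\mathbb E\sum_{S\text{ large}}\ \sum_{V\in\mathcal V_S}r_V\delta_\omega(V)^+\le5\beta(q^2+2)c_\omega.$$

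Combine this with (A.8) and (A.9), average over $\omega$, and apply Lemmas 2 and 5. We obtain

$$\mathbb E\sum_\omega p_\omega Q_\omega(x')=O(\beta q^2)\,\bar c=O(\beta^7)\,\bar c.\tag{A.10}$$

Finally, condition on the output of the first pass, apply (A.10), and then apply (A.7). This proves Theorem 1 with $C=O(\beta^9)$. ∎
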